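# No Occam's Razor for Triple Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many causal discovery methods return the simplest graph that fits the data. Adjacency faithfulness justifies this, and Marx, Gretton and Mooij conjectured that the justification extends to 2-adjacency faithfulness, their relaxation for xor-type mechanisms. We show that it fails for every notion of simplicity. For any ranking of the DAGs on seven or more binary variables, there is a strictly positive model that satisfies all of their assumptions and has an identifiable equivalence class, while the best-ranked fitting DAG reverses the causal order. A single model has this effect on the edge count, the BIC and all other monotone, label-invariant criteria. A similar obstruction holds for Gaussian models. We then allow decomposable scores whose local terms are arbitrary functions of the data. Their best worst-case probability of recovering an identifiable DAG on $n$ nodes is $1/n!$ up to a factor $2^{O(n)}$, which is what guessing the causal order achieves.

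## 1 INTRODUCTION

An observational distribution $P$ satisfies the causal Markov condition for many directed acyclic graphs (DAGs), and causal discovery has to choose among them. Constraint-based methods do so by assuming some form of faithfulness. Score-based and permutation-based methods prefer simple graphs. Under adjacency faithfulness the two principles agree: the DAGs that satisfy the assumptions are exactly the Markovian DAGs with the fewest edges.

Adjacency faithfulness excludes mechanisms such as a noisy xor of two fair coins, where the effect is independent of each cause. Marx et al. (2021) therefore introduced *2-adjacency faithfulness*, under which a dependence among three variables can also support an edge. They added *2-orientation faithfulness* and a sound rule for orienting colliders. They also made two conjectures:

1. 2-adjacency faithfulness and a minimality assumption together imply frugality, that is, the true DAG has the fewest edges (their Section 3.3).
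2. Under 2-orientation faithfulness, the Sparsest Permutation (SP) algorithm identifies the collider patterns of their rule (their Section 6.1).

In the same spirit, they suggested extending the score-based GES algorithm to their setting.

We disprove both conjectures and show that no other measure of simplicity repairs them. Section 2 gives the definitions, and Section 3 discusses simplicity and related work. Section 4 introduces the distributions that we use. In Section 5, we prove that every ranking of DAGs can be made to reverse the causal order, treat the Gaussian case, and determine how far the true DAG can be from frugal. In Section 6, we bound the success probability of all decomposable scores. The proofs are in the Supplementary Material.

## 2 DAGS AND ASSOCIATIONS

### 2.1 Causal Graphs

Let $P$ be a distribution over a set $\mathbf V$ of $n$ variables. A DAG $G$ *fits* $P$ if the causal Markov condition holds. Equivalently, in a topological order of $G$, each node $Y$ is independent of its other predecessors given its parents $\mathrm{Pa}(Y)$. Write $\mathrm{Pre}(Y)$ for all predecessors of $Y$. If $X$ precedes $Y$ and is not adjacent to it, then

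$$X \perp_P Y \mid \mathrm{Pre}(Y)\setminus\{X\}. \tag{1}$$

Every DAG that contains a fitting DAG also fits. If $P$ is strictly positive, each order has a fitting DAG that is contained in all other fitting DAGs with that order (Pearl, 1988).

We write $|G|$ for the number of edges. A fitting DAG is *SGS-minimal* if no proper subgraph fits. It is *P-minimal* if no fitting DAG entails a strict superset of its independencies, and *frugal* if no fitting DAG has fewer edges.

### 2.2 Associations and Faithfulness

**Definition 1 (Interaction).** A set $T$ of at least two variables is an *interaction* if $X \not\perp_P Y \mid S$ for all distinct $X,Y\in T$ and all $S$ with $T\setminus\{X,Y\}\subseteq S\subseteq \mathbf V\setminus\{X,Y\}$.

Interactions of size two and three are the *1-associations* and *2-associations* of Marx et al. We call both *associations*. A 2-association with pairwise independent members is a *minimal unfaithful triple*. For triples, the next lemma is their Theorem 1.

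**Lemma 1.** *In any topological order of a fitting DAG, the last node of an interaction is a child of all its other nodes.*

An association is *strict at* its member $X$ if it has size two, or if $X$ is 1-associated with neither of the other two members. This reading is the principal convention of Hourican et al. (2026). It matters only for our Gaussian example, since in our binary examples no 2-association contains a 1-association.

**Definition 2 (2-Faithful Model).** The pair $(G,P)$ is *2-faithful* if $G$ fits $P$, is SGS-minimal, and satisfies the three conditions below. In the last two, $T$ and $T'$ range over associations with $T\cap T'=\{Y\}$ that are strict at $Y$. Further, $X\in T\setminus\{Y\}$, $Z\in T'\setminus\{Y\}$ and $S\subseteq\mathbf V\setminus\{X,Z\}$ are arbitrary.

- **(A)** For each edge and each of its endpoints, some association contains the edge and is strict at that endpoint.
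- **(O1)** If all other nodes of $T\cup T'$ are parents of $Y$, then $X\not\perp_P Z\mid S$ whenever $S\supseteq (T\cup T')\setminus\{X,Z\}$.
- **(O2)** If they are not, and no edge joins $T\setminus\{Y\}$ to $T'\setminus\{Y\}$, then $X\not\perp_P Z\mid S$ whenever $S\supseteq (T\cup T')\setminus\{X,Y,Z\}$ and $Y\notin S$.

Condition (A) is 2-adjacency faithfulness. The original definition also places the association within a Markov blanket, which is automatic by Lemma 1. Conditions (O1) and (O2) together are 2-orientation faithfulness and Assumption 1 of Marx et al. A 2-faithful model thus satisfies every assumption proposed in their paper.

## 3 SIMPLICITY AND WHEN IT SUFFICES

### 3.1 Razors

**Definition 3 (Razor).** A *razor* is any real function $c$ on the DAGs over $\mathbf V$. A DAG is *$c$-simplest* for $P$ if it minimizes $c$ among the fitting DAGs. The razor is *monotone* if adding an edge always increases it, and *invariant* if it ignores the node labels.

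The number of edges, the number of parameters of a binary network, and the negative number of entailed independencies are monotone and invariant. For strictly positive $P$, the SP algorithm finds the simplest DAGs for the first of these.

Under adjacency faithfulness, every edge of $G$ is a 1-association, so $G$ is frugal by Lemma 1. The same reasoning covers xor relations that overlap only slightly.

**Proposition 1.** *Let $G$ fit $P$. Suppose each edge of $G$ is a 1-association or one of the two collider edges of a minimal unfaithful triple. If no two minimal unfaithful triples share more than one node, then $G$ is frugal.*

### 3.2 Related Work

Frugality and the SP algorithm are due to Forster et al. (2018) and Raskutti and Uhler (2018). Zhalama et al. (2017) implement several razors with SAT solvers. Teh et al. (2024) compare the correctness conditions of minimality-based methods and record that adjacency faithfulness implies frugality.

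The closest work is that of Lam (2023), who compares a list of assumptions and separates them by examples. For instance, frugality and parameter minimality can disagree. Such separations concern particular criteria, whereas ours hold for all rankings at once. Asking whether a choice rule optimizes any fixed ranking is an idea from revealed preference theory (Richter, 1966).

Two recent papers build on Marx et al. Lee et al. (2026) extend Markov blanket discovery to higher-order dependencies. Hourican et al. (2026) search over orders and retain all SGS-minimal DAGs that satisfy (A), instead of selecting a sparsest one. Our results show that no razor can replace their explicit check of (A). To our knowledge, the two conjectures have not been settled in the literature.

## 4 MIXTURES OF XOR RELATIONS

Binary variables take values in $\{-1,1\}$, and $\chi_T$ denotes the product of the variables in $T$. Let $\mathcal H$ be a family of at most $M$ subsets of $\mathbf V$, with signs $\eta_T\in\{-1,1\}$ that equal $1$ unless stated otherwise. All members have size at least three, except that one may have size two. We use the Bahadur-type expansion (Bahadur, 1961)

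$$P_{\mathcal H}=2^{-n}\Big(1+\frac1{2M}\sum_{T\in\mathcal H}\eta_T\chi_T\Big). \tag{2}$$

For $M=|\mathcal H|$, this distribution picks a random $T\in\mathcal H$ and imposes an xor relation on it with noise level $1/4$.

**Lemma 2.** *$P_{\mathcal H}$ is a strictly positive distribution with the following properties.*

1. *Its marginal on $W$ has the form (2), with the sum restricted to $T\subseteq W$. In particular, if $W$ contains no member of $\mathcal H$, its variables are independent fair coins.*
2. *Every member of $\mathcal H$ is an interaction.*
3. *The associations are exactly the members of size two or three.*

## 5 REVERSED CAUSAL ORDERS

**Example 1.** Let $m\ge3$ and $n=m+4$. The DAG $G$ has four sources $X_1,X_2,Z_1,Z_2$, each a parent of all of $Y_1,\dots,Y_m$, and edges $Y_i\to Y_j$ for $i<j$. Let $P=P_{\mathcal H}$, where $\mathcal H$ consists of

- the triples $\{X_1,X_2,Y_i\}$, $\{Z_1,Z_2,Y_i\}$ and $\{X_1,Y_i,Y_j\}$, for all $i\ne j$;
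- the union of any two of these triples that share exactly one node;
- all sets of size $n-1$ or $n$.

No association meets both $\{X_1,X_2\}$ and $\{Z_1,Z_2\}$, so (A) rules out edges between these pairs. The orientation rule of Marx et al. then applies and correctly yields
$$\{X_1,X_2\}\to Y_i\leftarrow\{Z_1,Z_2\}\quad\text{for all } i.$$

However, every member of $\mathcal H$ contains $X_1$ or $Z_1$, so the other $n-2$ variables are independent. We can therefore also explain $P$ by making those variables sources, with $X_1$ and $Z_1$ as their adjacent common effects. This takes $2n-3$ edges, compared with $\binom n2-6$ in $G$. Moreover, every fitting DAG contains a relabelled copy of this wrong explanation. That is why the choice of razor does not matter.

Say that $G'$ *reverses* $G$ if some topological order of $G'$, read backwards, is a topological order of $G$. In that case the two graphs have no cause-effect pair in common, direct or indirect.

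**Theorem 1.** *For every $n\ge7$, the model of Example 1 is 2-faithful and P-minimal. The SGS-minimal DAGs that satisfy (A) are exactly those Markov equivalent to $G$. For every razor $c$, the variables can be relabelled so that*

1. *some $c$-simplest DAG reverses $G$, and*
2. *if $c$ is monotone or has no ties, every $c$-simplest DAG reverses $G$.*

*If $c$ is monotone and invariant, no relabelling is needed, and every $Y_i$ is a source in every $c$-simplest DAG.*

Taking $c(G)=|G|$ refutes both conjectures. The true DAG is not frugal, and SP turns each identifiable collider into a source.

Every edge of $G$ is a collider edge of a minimal unfaithful triple. Restricting (A) to this original xor situation therefore does not help. Nor does sparsity, since the theorem also holds for independent copies of the seven-node model, where the degree is at most six.

**Corollary 1.** *Let $c$ be monotone and invariant, and let $\lambda_N\to\infty$ with $\lambda_N/N\to0$. Given $N$ independent samples from Example 1, score each DAG by its maximum log-likelihood minus $\lambda_N c$. With probability tending to one, every optimal DAG reverses $G$. In particular, this holds for the BIC.*

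### 5.1 Cancelling Paths

Condition (A) also admits some path cancellations, and these cause a similar problem.

**Example 2.** Let $t\ge2$ and $n=3t+2$. Order the variables as $A,B,X_1,Y_1,Z_1,\dots,X_t,Y_t,Z_t$, and let $G$ be the complete DAG in this order without the edge $A\to B$. Write $\mathbf V_k=\bigcup_{j<k}\{X_j,Y_j,Z_j\}$. We require that the only conditional independencies between two single variables are

$$A\perp B,\qquad X_k\perp Y_k\mid \mathbf V_k,\qquad X_k\perp Z_k\mid A,\qquad Y_k\perp Z_k\mid B\qquad(1\le k\le t). \tag{3}$$

**Theorem 2.** *Some nondegenerate Gaussian $P$ meets this requirement. The model $(G,P)$ is 2-faithful, and the fitting DAGs that satisfy (A) are exactly those Markov equivalent to $G$. Nevertheless:*

1. *Every frugal DAG has $|G|-(t-1)$ edges and makes $A$ and $B$ children of at least $n-3$ of their true children.*
2. *For every razor $c$, after relabelling, some $c$-simplest DAG makes $B$ a child of all other nodes.*

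### 5.2 Distance from Frugality

What remains of the first conjecture is an approximation ratio, which we determine up to one edge.

**Proposition 2.** *If $G$ satisfies (A), and $G'$ fits $P$ and has maximum in-degree $d$, then*
$$|G|\le\tfrac{d+1}2\,|G'|\le\tfrac n2\,|G'|.$$
*For each $n\ge3$, there are a strictly positive binary 2-faithful model and a fitting $G'$ with $|G'|=n-1$ and $|G|=\frac n2|G'|-1$.*

## 6 DECOMPOSABLE SCORES

A razor uses the data only to decide which graphs fit. One might hope to do better with a score that also rewards triple interactions. GES (Chickering, 2002) and related searches rely on scores that decompose over the nodes, so we consider this whole class.

**Definition 4 (Decomposable Score).** A *decomposable score* has the form
$$s(G)=s_0(G)+\sum_{X\in\mathbf V}s_X\big(\mathrm{Pa}(X),\,D_{\{X\}\cup \mathrm{Pa}(X)}\big),$$
where $D_W$ is the sample restricted to $W$, or the exact marginal on $W$. The real functions $s_0$ and $s_X$ are arbitrary. They may depend on the sample size and on randomness independent of the data. The score *returns* its maximizer, with ties broken by an order that is independent of the data.

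**Example 3.** Take six variables $X_1,\dots,X_4,K,R$ and choose $h\in\{1,2,3,4\}$. In $G_h$, the node $X_h$ is a child of the other three $X_i$, and $R$ is a child of all five other nodes. Let $\mathcal H_h$ consist of
$$\{X_1,X_2,X_3,X_4\},\quad \{K,R\},\quad \{R,X_h,X_i\},\quad \{K,R,X_h,X_i\}\qquad(i\ne h).$$
The associations reveal $h$, and $G_h$ is the only fitting DAG that satisfies (A). However, the local term of $R$ is the same for all four candidates, so it cancels when they are compared. The remaining terms see data whose distribution does not depend on $h$. No decomposable score is right with average probability above $1/4$.

With many overlapping xor relations, the same effect hides almost all of the causal order.

**Theorem 3.** *There is an absolute constant $C$ such that, for each $n\ge6$, some finite family of strictly positive binary 2-faithful models on $n$ variables has the following properties.*

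1. *In each model, the true DAG is the only fitting DAG that satisfies (A).*
2. *At every sample size, every decomposable score returns the true DAG with probability at most $C^n/n!$, averaged over the family.*

*For $n=6t$, there is also such a family with maximum degree five and bound $4^{-t}$.*

*Conversely, one randomized decomposable score returns the true DAG with limiting probability at least $1/n!$ in every strictly positive binary SGS-minimal model.*

These families are easy to learn by other means. The number $M$ in (2) is polynomial in $n$, and the true DAG can be read off the nonzero moments of order two and three. Polynomial time and sample size therefore suffice.

## 7 CONCLUSION

Under adjacency faithfulness, causal discovery amounts to counting edges. Once triples may support edges, no ranking of DAGs does the job, and decomposable scores cannot improve on guessing the causal order by more than a factor $2^{O(n)}$. An extension of GES cannot be justified by showing that it reaches the optimum of such a score.

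These are worst-case results, and they do not say how often the failures occur in real data. Theorem 3 concerns exact recovery and uses the fact that (A) lets a common child support an edge. Theorem 1 has neither restriction.

## SUPPLEMENTARY MATERIAL

### S.1 Proofs for Sections 2 to 4

**Proof of Lemma 1.** Let $Y$ be the last node of the interaction $T$, and let $X$ be another member. The set $\mathrm{Pre}(Y)\setminus\{X\}$ contains $T\setminus\{X,Y\}$, so (1) fails. Hence $X\to Y$. ∎

**Proof of Proposition 1.** Suppose there are $a$ 1-associations and $b$ minimal unfaithful triples. Such a triple contains no 1-association, and no two of them contain the same pair. By Lemma 1, every fitting DAG has at least $a+2b$ edges. By assumption, $|G|\le a+2b$. ∎

**Proof of Lemma 2.** The bracket in (2) is at least $1/2$. Summing over a variable removes exactly the terms that contain it. This proves normalization and part 1.

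For part 2, let $X,Y\in T\in\mathcal H$ and $T\subseteq W=S\cup\{X,Y\}$. Put $\varepsilon=1/(2M)$ and write the marginal on $W$ as $2^{-|W|}(1+u)$. Since $|u|\le1/2$, we have $|\log(1+u)-u|\le u^2$. Let $\mathbb E$ denote the uniform average, under which the functions $\chi_T$ are orthonormal. Then
$$\big|\mathbb E[\chi_T\log(1+u)]\big|\ \ge\ \varepsilon-\mathbb E u^2\ \ge\ \varepsilon-M\varepsilon^2=\varepsilon/2 .$$
If $X\perp Y\mid S$ held, $\log(1+u)$ would be the sum of a function free of $X$ and a function free of $Y$. Both are orthogonal to $\chi_T$, a contradiction.

For part 3, take a set of size two or three that is not in $\mathcal H$. It contains no member of $\mathcal H$, except possibly the single pair. By part 1, one of its variables is independent of the rest of the set, so the set is not an association. The converse follows from part 2. ∎

We also use products of independent models. In a product, an interaction of one factor remains an interaction, and no interaction meets two factors. Definition 2 can therefore be checked factor by factor.

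### S.2 Proofs of Theorem 1 and Corollary 1

**The assumptions hold.** Every member of $\mathcal H$ contains some $Y_i$, so the four sources are independent. This is the only constraint that $G$ imposes, and hence $G$ fits.

By Lemma 2, the associations are the listed triples, and they are strict at all their members. They cover every edge of $G$, which gives (A). The union of two triples that share exactly one node is an interaction, which gives (O1).

For (O2), suppose that $T\cap T'=\{Y\}$ and no edge joins $T\setminus\{Y\}$ to $T'\setminus\{Y\}$. Each $Y_i$ is adjacent to all other nodes, so both sets consist of sources. They are then $\{X_1,X_2\}$ and $\{Z_1,Z_2\}$, and $Y$ is their common child. Thus the premise of (O2) never holds.

**The equivalence class is identified.** Let $G'$ fit $P$ and have no edge between $\{X_1,X_2\}$ and $\{Z_1,Z_2\}$. Fix a topological order of $G'$. By Lemma 1, the last node of the interaction $\{X_1,X_2,Z_1,Z_2,Y_i\}$ is adjacent to the other four. It must be $Y_i$, so all four sources of $G$ are parents of $Y_i$ in $G'$.

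The last node of $\{X_1,Y_i,Y_j\}$ is then $Y_i$ or $Y_j$, so these two are adjacent. Hence $G'$ contains a graph obtained from $G$ by reordering the $Y_i$. These reordered graphs form the Markov equivalence class of $G$, and they all fit and satisfy (A).

The argument applies to every fitting DAG that satisfies (A). It also applies to every fitting DAG whose skeleton lies within that of $G$. The latter include the fitting subgraphs of members of the class, and the fitting DAGs that entail all independencies of $G$. This proves identification, SGS-minimality and P-minimality.

**Every razor fails.** For distinct nodes $U,W$, let $F_{UW}$ consist of the edge $U\to W$ and edges from all other nodes into both $U$ and $W$. We need two facts.

(a) A fitting DAG with a topological order ending in $U,W$ contains $F_{UW}$. This is Lemma 1 applied to $\mathbf V$ and $\mathbf V\setminus\{W\}$.

(b) $F_{UW}$ fits exactly when the other $n-2$ variables are mutually independent. In particular, $F_{Z_1X_1}$ fits.

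Let $G^*$ minimize $c$ among all DAGs that fit at least one of the $n!$ relabellings of $P$. Fix a topological order of $G^*$, ending in $U,W$. Fact (a) holds for every relabelling, so $G^*\supseteq F_{UW}$. Now choose the relabelling under which this order reads
$$Y_m,\dots,Y_1,Z_2,X_2,Z_1,X_1 .$$
By (b), $G^*$ fits this relabelled distribution. It is therefore $c$-simplest, and it reverses $G$. This proves part 1, and part 2 when $c$ has no ties.

Now let $c$ be monotone, and let $G'$ be any $c$-simplest DAG for the same relabelling. By (a), $G'$ contains some $F_{UW}$. By (b), that graph fits some relabelling of $P$, so $c(F_{UW})\ge c(G^*)=c(G')$. Monotonicity forces $G'=F_{UW}$.

Suppose one of $U,W$ were $Y_i$. Choose distinct $j,k\ne i$. The triples $\{X_1,X_2,Y_j\}$ and $\{Z_1,Z_2,Y_k\}$ are disjoint and avoid $Y_i$, so one of them avoids both $U$ and $W$. This contradicts (b). Hence $U$ and $W$ are sources of $G$. It follows that $G'$ reverses $G$ and has every $Y_i$ as a source. If $c$ is also invariant, this conclusion transfers to all relabellings.

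For independent copies, minimize over the relabellings within each copy, and use the disjoint union of one graph $F_{UW}$ per copy. The argument is otherwise unchanged. ∎

**Proof of Corollary 1.** The maximum log-likelihood of a fitting DAG lies between the log-likelihood of $P$ and that of the saturated model. These two differ by $O_P(1)$. For a DAG that does not fit, the gap to the saturated model, divided by $N$, converges to a positive Kullback–Leibler divergence. Since there are finitely many DAGs, all optimal ones are $c$-simplest with probability tending to one. Now apply Theorem 1. ∎

### S.3 Proof of Theorem 2

**Existence.** We work near the identity covariance matrix, a standard device for realizing Gaussian independence structures (see Boege, 2022). Call the pairs in (3) *listed*, and write $S_e$ for the conditioning set of a listed pair $e$. The three sets belonging to a triple $\{X_k,Y_k,Z_k\}$ are distinct from each other and disjoint from that triple.

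Set all variances to one, and treat the covariances of unlisted pairs as free parameters near zero. For a listed pair $e=\{U,U'\}$, define
$$\sigma_{UU'}=\Sigma_{U,S_e}\Sigma_{S_e,S_e}^{-1}\Sigma_{S_e,U'},$$
which is zero when $S_e$ is empty. The right side involves only free parameters and listed pairs from earlier triples. On a small ball around zero, this recursion defines a positive definite matrix that is analytic in the parameters and satisfies (3). The listed covariances have no constant or linear terms.

We show that no other partial covariance $\sigma_{UU'\mid S}$ vanishes identically. For an unlisted pair, its linear term is $\sigma_{UU'}$. For a listed pair $e$, let $Q$ be the third node of its triple, and omit $Q$ when $e=\{A,B\}$. The quadratic term is
$$\sum_{W\in S_e}\sigma_{UW}\sigma_{WU'}-\sum_{W\in S\setminus\{Q\}}\sigma_{UW}\sigma_{WU'} .$$
All covariances here are free, so this term is nonzero unless $S\setminus\{Q\}=S_e$. The only remaining case is $S=S_e\cup\{Q\}$, where
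$$\sigma_{UU'\mid S}=-\,\sigma_{UQ\mid S_e}\,\sigma_{QU'\mid S_e}\big/\sigma_{QQ\mid S_e}.$$
Both factors in the numerator are nonzero functions by the case just treated. The zero sets of finitely many nonzero analytic functions have measure zero, so almost every parameter value gives the required $P$.

**The assumptions hold.** The graph $G$ fits because $A\perp B$. Every unlisted pair is a 1-association. Each $\{X_k,Y_k,Z_k\}$ is a 2-association that is strict at all its members. This gives (A).

A violation of (O1) would be an independence whose conditioning set contains a common child of the pair. In (3), however, each conditioning set precedes its pair. The only nonadjacent pair is $A,B$, and all other nodes are their common children. Thus the premise of (O2) never holds.

**The equivalence class is identified.** By (1), a fitting DAG can omit only listed pairs $e$. If it omits $e$, then $S_e\cup e$ is an initial segment of each of its topological orders. These sets are
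$$\{A,B\},\qquad\{A,X_k,Z_k\},\qquad\{B,Y_k,Z_k\},\qquad \mathbf V_k\cup\{X_k,Y_k\}. \tag{4}$$
Initial segments are nested, and two distinct sets in (4) are nested only if both are of the last kind.

The node $A$ is 1-associated with every node except $B$, so no 2-association is strict at $A$. A fitting DAG that satisfies (A) therefore omits the pair $A,B$. By (4), it starts with these two nodes and omits nothing else, so it is equivalent to $G$. Conversely, every DAG equivalent to $G$ fits and satisfies (A). A fitting subgraph of $G$ also omits the pair $A,B$ and hence nothing else, which proves SGS-minimality.

**Part 1.** By (4), a fitting DAG omits at most $t$ pairs. The order $X_1,Y_1,Z_1,\dots,X_t,Y_t,Z_t,A,B$ attains this by omitting every pair $X_k,Y_k$. Since $t\ge2$, every frugal DAG omits exactly these pairs and starts with the $n-3$ nodes of $\mathbf V_t\cup\{X_t,Y_t\}$. All of these nodes are then parents of $A$ and $B$.

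**Part 2.** Let $G^*$ minimize $c$ among the DAGs that fit some relabelling of $P$. Fix such a labelling and a topological order. The sets in (4) are distinct, so each node has at most one predecessor that is not its parent. The Markov condition for $G^*$ thus consists exactly of the statements in (3) for its omitted pairs.

Let $I$ be the largest corresponding initial segment, or $I=\emptyset$ if $G^*$ is complete. If $I=\{A,B\}$, rename its nodes $X_1,Y_1$. If $I=\{B,Y_k,Z_k\}$, rename them $A,X_k,Z_k$, respectively. Otherwise keep the labels on $I$.

In each case, the required independencies are still listed in (3), and the label $B$ is unused on $I$. The last node is outside $I$. Give it the label $B$ and assign the remaining labels arbitrarily. Then $G^*$ fits, is $c$-simplest, and makes $B$ a child of all other nodes. ∎

### S.4 Proof of Proposition 2

Each edge of $G$ lies in an association. By Lemma 1, it therefore lies in a set $\{Y\}\cup\mathrm{Pa}_{G'}(Y)$. Writing $d_Y$ for the in-degrees of $G'$, we get
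$$|G|\le\sum_Y\binom{d_Y+1}2\le\frac{d+1}2\,|G'| .$$

For tightness, take variables $H,A_1,\dots,A_{n-1}$ and let $\mathcal H$ consist of all triples $\{H,A_i,A_j\}$. The $A_i$ are independent, so the star $G'$ pointing into $H$ fits. Let $G$ be the complete DAG in the order $H,A_1,\dots,A_{n-1}$ without the edge $H\to A_1$. It has $\binom n2-1$ edges and fits because $H\perp A_1$.

Lemma 1 forces every edge of $G$ in this order, so $G$ is SGS-minimal. The triples cover all pairs, which gives (A). Two triples that share exactly one node share $H$. Since $H$ is a source and the $A_i$ are pairwise adjacent, the premises of (O1) and (O2) never hold. ∎

### S.5 Proof of Theorem 3

**Construction.** Let $\mathcal L$ be a family of four-element *blocks* that cover a set $\mathbf X$, such that any two blocks share at most one node. An *orientation* $o$ assigns to each block its last node in some order of $\mathbf X$. We call that node the *head* of the block, and write $a(\mathcal L)$ for the number of orientations.

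Add a set $\mathbf B$ of $\ell\ne1$ selector bits, and give the blocks distinct codes $b_L\in\{-1,1\}^{\mathbf B}$. Let $F_o$ be the DAG in which the head of each block is a child of the rest of that block and of all selector bits. Obtain $G_o$ by adding a source $K$ and a common child $R$ of all nodes, including $K$.

The family $\mathcal H_o$ consists of

1. the sets $L\cup J$ for $L\in\mathcal L$ and $J\subseteq\mathbf B$, with signs $\chi_J(b_L)$;
2. the pair $\{K,R\}$, and the triple $\{R,U,U'\}$ for each edge $U\to U'$ of $F_o$;
3. the union of any two sets of the second kind that share only $R$.

Define $P_o$ by (2), using the same $M$ for all $o$. Example 3 is the case of one block and $\ell=0$.

**The assumptions hold.** Summing out $R$ leaves only the sets of the first kind. Relative to the uniform distribution, the resulting marginal has density
$$1+\theta\sum_{L\in\mathcal L}\mathbf 1[\mathbf B=b_L]\,\chi_L=\prod_{X\in\mathbf X}\Big(1+\theta\sum_{L:\,o(L)=X}\mathbf 1[\mathbf B=b_L]\,\chi_L\Big), \tag{5}$$
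where $\theta=2^\ell/(2M)\le1/2$. The equality holds because the indicators have disjoint supports. Half of the factor for $X$ is a conditional distribution of $X$ given its parents in $F_o$. Since all other nodes are parents of $R$, the graph $G_o$ fits $P_o$.

By Lemma 2, the associations are the sets of the second kind. They are strict at all their members, and the pairs they cover are exactly the edges of $G_o$. This gives (A). Every association contains the common child $R$, so the premise of (O2) never holds. The sets of the third kind give (O1).

**The DAG is identified.** Let $G'$ fit $P_o$ and have its skeleton within that of $G_o$. This includes every fitting DAG that satisfies (A), and every fitting subgraph of $G_o$.

In the interaction $L\cup\mathbf B$, only the head of $L$ is adjacent in $G_o$ to all other members. Indeed, the selector bits are pairwise nonadjacent. So are the other three nodes of $L$, because blocks share at most one node. Likewise, in $\{K,R,U,U'\}$ only $R$ is adjacent to all other members.

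Lemma 1 now forces every edge of $G_o$ into $G'$ with its correct direction. Hence $G'=G_o$, which also proves SGS-minimality.

**The score bound.** The node $R$ has the same parents in every $G_o$, so its local term cancels in all comparisons between these graphs. Let $\hat o$ index the best of them after tie-breaking. Then $\hat o$ depends only on the data outside $R$ and on independent randomness.

The left side of (5) does not involve $o$, so $\hat o$ has the same distribution in every model. The score can return $G_o$ only if $\hat o=o$. Therefore
$$\sum_o\Pr\nolimits_o(\text{the score returns }G_o)\le\sum_o\Pr(\hat o=o)=1,$$
and the average success probability is at most $1/a(\mathcal L)$.

For $t$ independent copies of Example 3, the terms of all $t$ nodes $R$ cancel. There are $4^t$ candidates, which gives the bound $4^{-t}$ with degree five.

**Many orientations.** Let $q\ge5$ be coprime to $6$. Take $\mathbf X=\{0,1,2,3\}\times\mathbb Z_q$ with the blocks
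$$L_{x,y}=\{(g,x+gy):g=0,1,2,3\},\qquad x,y\in\mathbb Z_q .$$
Since $1$, $2$ and $3$ are invertible modulo $q$, two blocks share at most one node. Each node lies in $q$ blocks.

We count orientations by adapting a degree bound for acyclic orientations of graphs (see Kahale and Schulman, 1996). Enumerate the nodes, and let $d_v$ be the number of blocks in which $v$ is enumerated last. We claim that
$$a(\mathcal L)\ge\prod_v(1+d_v). \tag{6}$$

To see this, take any orientation of the blocks completed before $v$, and an order of the earlier nodes that induces it. The $d_v$ blocks completed by $v$ are disjoint apart from $v$, so their last nodes in that order are distinct. By inserting $v$ at different positions, we can make it the head of exactly $0,1,\dots,d_v$ of them. Each orientation thus has at least $1+d_v$ extensions, which proves (6).

Now enumerate the nodes by independent uniform times in $[0,1]$. Given that $v$ has time $\tau$, the number $d_v$ is binomial with parameters $q$ and $\tau^3$. Hence
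$$\mathbb E\Big[\frac1{1+d_v}\,\Big|\,\tau\Big]=\frac{1-(1-\tau^3)^{q+1}}{(q+1)\tau^3}\le\frac1{q\tau^3}.$$
Jensen's inequality and $\int_0^1\log\tau\,d\tau=-1$ give $\mathbb E\log(1+d_v)\ge\log q-3$. By (6),
$$a(\mathcal L)\ge(q/e^3)^{4q}.$$

Take $\ell=\lceil2\log_2q\rceil$, so that the model has $4q+\ell+2$ variables. Given $n\ge27$, choose the largest admissible $q$ for which this is at most $n$, and pad with isolated fair coins. Then $4q=n-O(\log n)$, and so
$$\log a(\mathcal L)\ge n\log n-O(n).$$
This gives the bound $C^n/n!$. For $6\le n<27$, pad Example 3 and enlarge $C$.

**The converse.** Draw a uniformly random order. Use the BIC, and subtract $N^2$ from the score of every DAG that violates this order. BIC values differ by $O(N)$, so the maximizer respects the order for large $N$.

With probability at least $1/n!$, the order is topological for the true DAG $G$. By positivity and SGS-minimality, $G$ is then contained in every fitting DAG with that order. It is thus the unique such DAG with the fewest parameters. As in the proof of Corollary 1, the score then returns $G$ with probability tending to one. ∎
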